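# Counting Community Kernels in Large Sparse Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A community kernel of an undirected network is a set of users in which every member has at least as many neighbors as any outsider has. Algorithms for detecting kernels return a few such sets, but the network may contain many more. In this paper, we ask how few kernels a network with $n$ vertices and average degree at most $d\ge1$ can have.

We show that the minimum drops from superpolynomial to almost linear at polylogarithmic average degree. For absolute constants $c,C>0$, every such network with $\log n\ge Cd^2$ has at least $\exp(n^{c/d^2})$ kernels. This is superpolynomial for $d$ up to a small multiple of $\sqrt{\log n/\log\log n}$. For $400\lceil\log n\rceil^{14}\le d<n$, the minimum is $n^{1+o(1)}/d$. The upper bound comes from a network of influential users and followers with exactly one kernel of each size above $O(\log^{14}n)$. Influential users are unavoidable, since a network with polynomially many kernels must have a vertex of degree $n^{\Omega(1)}$.

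## I. INTRODUCTION

A detected community is most informative when few other sets could have been reported in its place. For example, a group of politicians found in a social network tells us little if countless unrelated groups pass the same test.

Wang, Lou, Tang, and Hopcroft [1] introduced *community kernels* to describe groups of influential users, and gave two algorithms, GREEDY and WEBA, that search for kernels of a requested size. Their formulation raises a basic question: "can a sparse network single out its kernels at all?" Since their model separates influential users from followers, a second question is: "does the presence of influential users affect the answer?"

Simple examples point in both directions. A complete graph has one kernel, but it is dense. A cycle is sparse, but it has exponentially many kernels: any union of arcs is one, provided every arc and every gap has at least two vertices. A star has a very influential center, yet the center forms a kernel with any nonempty set of leaves.

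There are two difficulties. To prove that every sparse network has many kernels, one would like to modify a kernel in many places independently. However, vertices of large degree couple these modifications, and a single change can start a global cascade. To build a sparse network with few kernels, one must exclude all accidental kernels, although each vertex sees only a tiny part of the network.

**Contributions.** We locate the average degree at which polynomially many kernels become possible, up to the power of the logarithm.

- Every sufficiently large network of bounded average degree has stretched-exponentially many kernels. The number stays superpolynomial up to average degree of order $\sqrt{\log n/\log\log n}$ (Theorem 1 and Corollary 1).
- Polynomially many kernels are possible only when the maximum degree is $\Omega((n/\log n)^{1/5})$ (Theorem 2).
- There are networks of average degree $O(\log^{14}n)$ with $n^{1+o(1)}$ kernels, in which every size above $O(\log^{14}n)$ determines the kernel (Theorem 3). This gives the minimum number of kernels, up to a factor $n^{o(1)}$, for all larger average degrees (Corollary 2).

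The results are asymptotic, and we do not optimize the constants.

## II. PROBLEM DEFINITION

Throughout, $G=(V,E)$ is a simple undirected graph with $n$ vertices and $m$ edges. We write $\deg(v,X)$ for the number of neighbors of $v$ in $X$, and $e(X)$ for the number of edges inside $X$. The symbol $\log$ denotes the base-2 logarithm.

**Definition 1 (Community Kernel).** A nonempty set $K\subseteq V$ is a *community kernel* if
$$\deg(u,K)\ge\deg(v,K)\qquad\text{for all }u\in K,\ v\notin K .$$

This is property (1) of [1, Definition 1] for a single kernel. Ties are allowed, and we impose no condition on auxiliary communities. Kernels are exactly the $(\alpha,\beta)$-communities with $\alpha<\beta$ of He et al. [2], who count each vertex as its own neighbor.

**Problem (Fewest Community Kernels).** Determine $\kappa(n,d)$, the minimum number of kernels in a graph with $n$ vertices and average degree at most $d$.

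**Observation.** Every maximal clique is a kernel. By Turán's theorem, there is an independent set of size at least $n/(d+1)$, and its vertices lie in distinct maximal cliques. Hence
$$\kappa(n,d)\ge n/(d+1).\tag{1}$$

## III. LOWER BOUNDS

### A. Basic Principles

For disjoint sets $B$ and $P$, let $\gamma(B\mid P)=e(P\cup B)-e(P)$ be the *gain* of $B$ over $P$. The gain cannot decrease when $P$ grows.

We first grow a set by many small pieces whose gain per vertex is nearly constant. We then find consecutive groups of pieces with few edges between different groups. This choice of scale is borrowed from the depth-reduction arguments of Erdős, Graham, and Szemerédi [3] and Valiant [4]. Finally, we show that every selection from half of these groups can be repaired into a kernel by moving few vertices.

**Theorem 1.** *Let $k,r,D$ be positive integers with $k+2r\le n$ and $D\ge 2m/k$, and let $h=256(D+1)$. If $r\ge2^{2h^2}$, then $G$ has at least*
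$$\exp\big(r^{1/(2h^2)}/32\big)$$
*kernels $K$ with $k\le|K|<k+2r$.*

The next two subsections prove this theorem.

### B. Growing a Chain

Let $\varepsilon=1/256$, so that $\varepsilon h=D+1$. Let $M$ be the largest even integer with $M^{2h^2}\le r$. Then $M\ge2$ and $M\ge r^{1/(2h^2)}/2$. Put $\ell_i=(4M^h)^{h-i}$ for $0\le i\le h$. Since $\ell_0\le M^{h^2+2h}$ and $256(D+2)\le 2h\le M^h$, we have
$$(D+2)\,\ell_0\le\varepsilon r.\tag{2}$$

Let $\lambda_j=-1+(D+2)(j-k)/r$. Choose $S_0\subseteq V$ maximizing
$$e(S_0)-\sum_{j=1}^{|S_0|}\lambda_j ,$$
and put $\rho_i=\lambda_{|S_0|}+(1-i)\varepsilon$. Algorithm 1 enlarges $S_0$ in rounds. It serves only as an existence argument, so its running time is irrelevant.

```
P ← S₀
for i ← 1 to h do
    θ ← ρ_i;  t ← an integer with |t − θ| ≤ 1/2
    while round i has added fewer than ℓ_{i−1}/2 vertices, and
          some B ⊆ V∖P has |B| ≤ ℓ_i and γ(B|P) > θ|B| do
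        if some v ∉ P has deg(v,P) ≥ t+1 then B ← {v}   (a forced piece)
        else B ← an inclusion-minimal such set
        P ← P ∪ B
    if round i has added at least ℓ_{i−1}/2 vertices then
        return the pieces B of round i, in order
```
**Algorithm 1:** Growing a chain

For a piece $B$, let $P_B$ be the set to which it is added. Its *surplus* is $\operatorname{sur}(B)=\gamma(B\mid P_B)-\theta|B|>0$. A forced piece has surplus at least $1/2$. Every piece, forced or not, satisfies
$$\gamma(B'\mid P_B)\le\theta|B'|\qquad\text{for all }B'\subsetneq B.\tag{3}$$

**Lemma 1.** *Algorithm 1 returns in some round $i$, and $k\le|P|<k+2r$ at all times. Throughout round $i$, every vertex of $P$ has at least $t$ neighbors in $P$. Let $N=\ell_{i-1}/2$, and let $W$ be the union of the returned pieces. Then their total surplus is at most $2\varepsilon N$, and $e(W)\le2\varepsilon hN$.*

*Proof:* Since $\lambda_j<0$ for $j\le k$, we have $|S_0|\ge k$. Deleting a vertex does not improve $S_0$, so each of its vertices has at least $\lambda_{|S_0|}=\rho_1$ neighbors in $S_0$. Thus $\lambda_{|S_0|}\le2m/k\le D$. This gives
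$$|S_0|<k+r,\qquad \rho_0\le\varepsilon h,\qquad \rho_h<0 .$$

Round $i$ adds fewer than $\ell_{i-1}/2+\ell_i\le\ell_{i-1}$ vertices. All rounds together add at most $2\ell_0\le r$ vertices, so $|P|<k+2r\le n$. In round $h$, every singleton outside $P$ has gain greater than $\rho_h$. Hence the algorithm returns by that round.

By (3), each vertex $v$ of a piece $B$ satisfies
$$\deg(v,P_B\cup B)=\gamma(B\mid P_B)-\gamma(B\setminus\{v\}\mid P_B)>\theta .$$
As $\theta$ decreases from round to round, all vertices of $P$ have at least $\lceil\theta\rceil\ge t$ neighbors in $P$.

At the start of round $i$,
$$\gamma(B\mid P)\le\rho_{i-1}|B|\qquad\text{for all }B\subseteq V\setminus P\text{ with }|B|\le\ell_{i-1}.$$
For $i>1$, this holds because the previous round did not return. For $i=1$, the choice of $S_0$ and (2) give $\gamma(B\mid S_0)\le\lambda_{|S_0|+\ell_0}|B|\le\rho_0|B|$.

Apply this bound to $W$, which has at most $2N$ vertices. The total surplus is $\gamma(W\mid P)-\rho_i|W|\le2\varepsilon N$. Also, $e(W)\le\gamma(W\mid P)\le2\varepsilon hN$. ∎

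### C. From a Chain to Many Kernels

From now on, $\theta$ and $t$ have their values from the returning round.

**Lemma 2.** *There are a number $R>0$ and consecutive groups of returned pieces, with unions $A_1,\dots,A_M$, such that $|A_j|\ge R/(2M)$ for all $j$ and*
$$\xi+\eta\le R/64 .$$
*Here $\xi$ is the total surplus of these groups, and $\eta$ is the number of edges between different groups.*

*Proof:* Number the vertices of $W$ from $0$ in order of addition. The first vertex of each piece has a number in $[0,N)$, where $N=2\ell_iM^h$. Split $[0,N)$ into $M$ equal intervals, and continue recursively to depth $h$.

For an interval $J$, let $W_J$ be the union of the pieces whose first vertex is numbered in $J$. At most one piece enters $J$ from the left, so $|W_J|\ge|J|-\ell_i\ge|J|/2$.

If $J$ has depth less than $h$, its $M$ children define groups, with corresponding values $\xi_J$ and $\eta_J$. Each piece contributes its surplus once per depth. Each edge of $W$ contributes to at most one $\eta_J$. By Lemma 1,
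$$\sum_J(\xi_J+\eta_J)\le4\varepsilon hN=\frac1{64}\sum_J|J| ,$$
where the sums run over depths $0,\dots,h-1$. Hence some $J$ satisfies the lemma with $R=|J|$. ∎

*Proof of Theorem 1:* Let $q=M/2$, and let $P$ be the current set just before $A_1$ is added.

The last $q$ groups contain at least $R/4$ vertices. If all their pieces were forced, we would have $\xi\ge R/8$. So one of their pieces is not forced, and we let $Q$ be the current set just before it is added. Then $Q\supseteq P\cup A_1\cup\dots\cup A_q$, and every vertex outside $Q$ has at most $t$ neighbors in $Q$.

For $X\subseteq Q\setminus P$, define
$$\Phi(X)=\gamma(X\mid P)-\theta|X| .$$
This is the usual potential for threshold dynamics [5]. Adding $X$ piece by piece and using (3), we obtain
$$\Phi(X)\le\sum_B\big(\gamma(X\cap B\mid P_B)-\theta|X\cap B|\big)\le\xi ,$$
where $B$ runs over the pieces in the $M$ groups.

For $T\subseteq\{1,\dots,q\}$, let $X_T=\bigcup_{j\in T}A_j$. The sum of $\gamma(B\mid P_B)$ over the pieces of $X_T$ is at least $\theta|X_T|$. Any edge counted in this sum but not in $\gamma(X_T\mid P)$ joins two different groups. Thus $\Phi(X_T)\ge-\eta$.

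Starting from $X=X_T$, perform the following moves as long as possible:

- remove a vertex of $X$ that has at most $t-1$ neighbors in $P\cup X$;
- add a vertex of $Q\setminus(P\cup X)$ that has at least $t+1$ neighbors in $P\cup X$.

Each move raises $\Phi$ by at least $1/2$, so there are at most $2(\xi+\eta)\le R/32$ moves. Let $K_T$ be the final set $P\cup X$.

Every member of $K_T$ has at least $t$ neighbors in it, by Lemma 1 for members of $P$ and by termination for the rest. Every outsider has at most $t$ neighbors in it, by termination inside $Q$ and by the choice of $Q$ elsewhere. Hence $K_T$ is a kernel. Since $P\subseteq K_T\subseteq Q$, its size is in the required range.

If $K_T=K_{T'}$, then $|X_T\triangle X_{T'}|\le R/16$, so $|T\triangle T'|\le q/4$. For a fixed $T$, Hoeffding's inequality shows that at most $2^qe^{-q/8}$ sets $T'$ satisfy this. There are therefore at least $e^{q/8}=e^{M/16}$ distinct kernels. ∎

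**Corollary 1.** *There are absolute constants $c,C>0$ such that*
$$\kappa(n,d)\ge\exp\big(n^{c/d^2}\big)\qquad\text{whenever }d\ge1\text{ and }\log n\ge Cd^2 .$$
*In particular, for some $c'>0$, $\kappa(n,d)$ is superpolynomial in $n$ when $d\le c'\sqrt{\log n/\log\log n}$.*

*Proof:* Apply Theorem 1 with $k=r=\lfloor n/3\rfloor\ge n/4$ and $D=\lceil4d\rceil$. Then $h\le1536d$. For large $C$, the hypothesis on $r$ holds and $r^{1/(2h^2)}/32\ge n^{1/(8h^2)}$. For the last statement, choose $c'$ so that $n^{c/d^2}\ge\log^2n$. ∎

### D. Networks without Influential Users

When all degrees are small, a direct argument suffices.

**Theorem 2.** *A graph of maximum degree $\Delta$ has at least $2^{n/(\Delta+1)^5}-1$ kernels. Hence a graph with $n^{O(1)}$ kernels has maximum degree $\Omega((n/\log n)^{1/5})$.*

*Proof:* Greedily choose at least $n/(\Delta+1)^4$ vertices at pairwise distance at least 5, and extend each to a maximal clique. These cliques are at pairwise distance at least 3. At least $n/(\Delta+1)^5$ of them have the same size $j$.

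Take any nonempty union of these cliques of size $j$. Each member has $j-1$ neighbors in the union. An outsider has neighbors in at most one of the cliques, and at most $j-1$ there by maximality. ∎

## IV. A NETWORK WITH FEW KERNELS

Let $L=\lceil\log n\rceil$. In this section and the Appendix, $n$ is sufficiently large.

**Theorem 3.** *For all sufficiently large $n$, there is a graph with $n$ vertices and average degree at most $361L^{14}$ such that:*

1. *for each $k$ with $183L^{14}\le k\le n$, there is exactly one kernel of size $k$, and these kernels are nested;*
2. *the total number of kernels is at most $n\exp(O((\log\log n)^2))$.*

### A. Basic Principles

The network consists of a small clique of influential users, called *hubs*, and a linearly ordered set of *followers*. A follower with more links to earlier followers receives correspondingly fewer links to hubs. As a result, the hubs together with any initial segment of followers form a kernel.

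To exclude other large kernels, we link followers at all distance scales, as in [3]. The link probabilities combine Kleinberg's hierarchical and inverse-distance models [6], [7]. The hierarchical links detect widely spread disorder within a dyadic block. The weaker inverse-distance links detect disorder concentrated near its midpoint.

### B. Links among Followers

Set
$$w=L^{12},\qquad\Delta=L^{14},\qquad\sigma=\lceil L^{31/4}\rceil,\qquad a=2^{-13},$$
and let $s$ be the power of two in $[10wL,20wL)$. The followers are $U=\{0,1,\dots,n-180\Delta-1\}$.

A *block* is an integer interval $[i2^j,(i+1)2^j)$ with $s\le2^j\le2^L$. Its size is $2^j$, even if it extends beyond $U$. A *cell* is a block of size $s$. For distinct followers $u,v$, let $I(u,v)$ be the smallest block containing both, and define
$$\pi_1(u,v)=\frac{4s}{|I(u,v)|},\qquad\pi_2(u,v)=\omega(|u-v|),\qquad\omega(j)=\min\{1,w/j\}.$$

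Let $\pi=\pi_1+\pi_2$ and $p=a\pi$, so that $p\le2^{-10}$. We have $\sum_u\pi_1(u,v)\le4s+2sL$ and $\sum_{j=1}^n\omega(j)\le wL$. Hence
$$\sum_u p(u,v)\le\Delta/100\qquad\text{for every }v.\tag{4}$$

The follower graph $F$ is the union of two sets of edges.

- *Random edges:* each pair $uv$ is chosen independently with probability $p(u,v)$.
- *Fixed edges:* all pairs for which $|u-v|$ is at most $L^2$ and is not divisible by 3.

For $S\subseteq U$ and $v\in U$, define the *score*
$$g_S(v)=\#\{u>v:\ uv\in F,\ u\in S\}-\#\{u<v:\ uv\in F,\ u\notin S\}.$$
The expected score from the random edges alone is
$$\bar g_S(v)=\sum_{u>v,\ u\in S}p(u,v)-\sum_{u<v,\ u\notin S}p(u,v).$$

We use the following terms.

- A follower $v$ is *$\tau$-atypical* for $S$ if $|g_S(v)-\bar g_S(v)|\ge\tau$.
- An *inversion* of $S$ is a pair of followers $y<z$ with $y\notin S$ and $z\in S$. Its *length* is $z-y$.
- An *ascent* is an inversion of length one.
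- A nonempty set $X\subseteq U$ is *dense* if each member has at least $0.9(|X|-1)$ neighbors in $X$.

**Lemma 3.** *With positive probability, $F$ has all of the following properties.*

- **(F1)** *Its maximum degree is at most $\Delta$.*
- **(F2)** *Any followers $y<z$ with $z-y<w$ are adjacent or have a common neighbor between them.*
- **(F3)** *For $\tau\in\{a\sigma,\,aw/4\}$, every set $S$ with $\nu\ge1$ ascents has at most $360\,\nu L\Delta/\tau^2$ followers that are $\tau$-atypical.*
- **(F4)** *There are at most $n\exp(O(\log^2L))$ dense sets.*

*Proof:* See Appendix.

Fix such a graph $F$. We next identify inversions in which the outsider has a clearly higher expected score than the member.

**Lemma 4.** *Let $(y,z)$ be an inversion of $S$ of length $\delta$.*

*(a) If $y$ and $z$ lie in one cell, then $\bar g_S(y)-\bar g_S(z)\ge2a\delta$.*

*(b) Let $I$ be a block larger than a cell, and suppose that $y$ is its first follower outside $S$ and $z$ is its last follower in $S$. If $y$ and $z$ lie in different halves of $I$ and $\delta\ge w$, then $\bar g_S(y)-\bar g_S(z)\ge aw/2$.*

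*Proof:* By definition,
$$\begin{aligned}\frac{\bar g_S(y)-\bar g_S(z)}a={}&\sum_{\substack{y<u\le z\\u\in S}}\pi(u,y)+\sum_{\substack{y\le u<z\\u\notin S}}\pi(u,z)\\&+\sum_{\substack{u>z\\u\in S}}\big(\pi(u,y)-\pi(u,z)\big)+\sum_{\substack{u<y\\u\notin S}}\big(\pi(u,z)-\pi(u,y)\big).\end{aligned}$$
Call the first two sums *inner* and the last two *outer*. The inner sums have $\delta+1$ terms in total.

In both parts, $\pi_1$ contributes nothing to the outer sums. In (a), this is because $y$ and $z$ share a cell. In (b), it is because every $u$ in an outer sum lies outside $I$.

Suppose that every $u$ in the outer sums is at distance more than an integer $j_0\ge0$ from $[y,z]$. Since $\omega$ is nonincreasing, the contribution of $\pi_2$ to each outer sum is at least
$$\sum_{j>j_0}\big(\omega(j+\delta)-\omega(j)\big)=-\sum_{j=j_0+1}^{j_0+\delta}\omega(j).\tag{5}$$

In (a), $\pi_1$ contributes at least $4\delta$ to the inner sums. By (5) with $j_0=0$, each outer sum is at least $-\delta$. This proves (a).

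In (b), first suppose that $\delta\ge|I|/10$. Then $\pi_1$ contributes at least $4s\delta/|I|\ge4wL$ to the inner sums. Each outer sum is at least $-wL$, so the total is at least $2wL$.

Now suppose that $\delta<|I|/10$. Since $[y,z]$ meets both halves of $I$, every point outside $I$ is at distance more than $0.4|I|>4\delta$ from it. By (5), each outer sum is at least $-w/4$. The contribution of $\pi_2$ to the inner sums is at least $\delta\,\omega(\delta)=w$. The total is at least $w/2$. ∎

**Lemma 5.** *Suppose that $g_S(y)\le g_S(z)$ for all followers $y\notin S$ and $z\in S$. Then $S$ is an initial segment of $U$, possibly empty.*

*Proof:* Suppose otherwise, so that $S$ has $\nu\ge1$ ascents. By hypothesis, an inversion with $\bar g_S(y)-\bar g_S(z)\ge2\tau$ has a $\tau$-atypical endpoint.

Call an inversion *long* if its length is at least $w$. Let $\mu$ be the maximum number of long inversions whose intervals $[y,z]$ are pairwise disjoint.

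*Step 1: $\mu\ge1$.* Let $y$ be the first follower outside $S$, and let $z>y$ be the last follower in $S$. Then $g_S(y)\ge0\ge g_S(z)$, so both scores are zero. Thus no later neighbor of $y$ is in $S$, and every earlier neighbor of $z$ is in $S$. It follows that $y$ and $z$ are nonadjacent and have no common neighbor between them. By (F2), the inversion $(y,z)$ is long.

*Step 2: $\nu\le14(\sigma+1)\mu$.* Suppose that exactly $q$ cells contain the left endpoint of an ascent. Pick one such endpoint from each, say $x_1<\dots<x_q$. For $1\le i\le\lfloor q/4\rfloor$, the inversions $(x_{4i-3},\,x_{4i-1}+1)$ are long and have disjoint intervals. Hence $q\le4\mu+3\le7\mu$.

At least $\nu-q$ ascents lie entirely within one of these cells. In a given cell, list their left endpoints as $y_1<\dots<y_j$. For $1\le i\le j-\sigma$, the inversions $(y_i,\,y_{i+\sigma}+1)$ have length at least $\sigma$ and share no endpoints. By Lemma 4(a), each has an $a\sigma$-atypical endpoint. Summing over cells and using (F3),
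$$\nu-q(\sigma+1)\le\frac{360\,\nu L^{15}}{a^2\sigma^2}\le\frac\nu2 .$$
This proves the claim.

*Step 3: there are too many atypical followers.* Take $\mu$ long inversions with disjoint intervals. Keep those that lie within a cell.

For each remaining inversion, consider the smallest block $I$ containing it. Its interval contains both middle positions of $I$, so different inversions give different blocks. Replace the inversion by the pair consisting of the first follower of $I$ outside $S$ and the last follower of $I$ in $S$. The new interval contains the old one, so Lemma 4(b) applies.

By Lemma 4, each of the resulting $\mu$ pairs has an $(aw/4)$-atypical endpoint. A follower belongs to at most one kept pair and to at most $L-1$ blocks larger than a cell. Hence at least $\mu/L$ followers are $(aw/4)$-atypical. By (F3) and Step 2,
$$\frac\mu L\le\frac{360\cdot16\,\nu L^{15}}{a^2L^{24}}=O\big(\mu L^{-5/4}\big),$$
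which is impossible for large $n$. ∎

### C. Links to Influential Users

The hubs form a clique on $H=\{1,\dots,3\Delta\}\times\{1,\dots,60\}$. For each follower $v$, choose a function $f_v:\{1,\dots,3\Delta\}\to\{1,\dots,60\}$, so that any two of these functions agree in at most $\Delta/10$ places. Independent uniformly random functions achieve this, since by the Chernoff bound a given pair fails with probability at most $e^{-\Delta/60}$.

Let $b(v)\le\Delta$ be the number of earlier neighbors of $v$ in $F$, and put
$$Z_v=\{(i,f_v(i)):\ 1\le i\le2\Delta+b(v)\}.$$
The graph $G$ consists of $F$, the clique $H$, and all edges from each follower $v$ to $H\setminus Z_v$.

*Proof of Theorem 3:* The graph has $n$ vertices and at most $n\Delta/2+180\Delta n$ edges, so its average degree is at most $361\Delta$.

*Kernels containing $H$.* For every $S\subseteq U$ and every follower $v$,
$$\deg(v,H\cup S)=178\Delta-b(v)+\deg(v,S)=178\Delta+g_S(v).$$
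If $H\cup S$ is a kernel, Lemma 5 shows that $S$ is an initial segment. Conversely, let $S$ be an initial segment. Then $g_S\ge0$ on $S$ and $g_S\le0$ on $U\setminus S$, while each hub has at least $180\Delta-1$ neighbors in $H\cup S$. So $H\cup S$ is a kernel.

*Other kernels.* Let $K$ be a kernel with $A=K\cap H\ne H$, and let $X=K\cap U$. The set $X$ is nonempty, since a proper subset of a clique is not a kernel. For $v\in X$ and $x\in H\setminus A$, the inequality $\deg(x,K)\le\deg(v,K)$ becomes
$$\deg(x,X)+|A\cap Z_v|\le\deg(v,X).\tag{6}$$

By (F1), $|A\cap Z_v|\le\Delta$, so $Z_v\setminus A$ contains at least $\Delta$ hubs. Each $u\in X\setminus\{v\}$ is nonadjacent to at most $|Z_u\cap Z_v|\le\Delta/10$ of them. By averaging, one of these hubs has at least $0.9(|X|-1)$ neighbors in $X$. By (6), so does $v$. Hence $X$ is dense.

By (F1), $|X|\le2\Delta+1$, so $|K|\le182\Delta$. This proves part 1.

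It remains to count the choices of $A$ for a given $X$. For $x\in A$ and $x'\in H\setminus A$, the kernel condition gives
$$|A|-1+\deg(x,X)\ge|A|+\deg(x',X).$$
Therefore $A=\{x\in H:\deg(x,X)>j\}$ for some $j\in\{0,\dots,|X|\}$. Each dense set thus gives at most $2\Delta+2$ kernels, and part 2 follows from (F4). ∎

### D. Larger Average Degrees

**Corollary 2.** *For sufficiently large $n$ and $400L^{14}\le d<n$,*
$$\frac n{d+1}\le\kappa(n,d)\le\frac nd\,\exp\big(O((\log\log n)^2)\big).$$

*Proof:* The lower bound is (1). For the upper bound, let $b=\lfloor d/(400L^{14})\rfloor$ and $n'=\lfloor n/b\rfloor$. Then $400L^{14}\le n'\le800L^{14}n/d$, so Theorem 3 gives a graph $G'$ on $n'$ vertices.

Replace each vertex of $G'$ by a clique of size $b$, and each edge by a complete bipartite graph. Add $n-bn'<b$ vertices adjacent to everything. The average degree is at most $b(361L^{14}+3)\le d$.

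Suppose that the closed neighborhood of $v$ contains that of $u$. Then every kernel containing $u$ contains $v$, since otherwise $v$ would have more neighbors in it than $u$. Hence each kernel consists of the added vertices and the cliques corresponding to some $K'\subseteq V(G')$.

For $u\in K'$ and $v\notin K'$, the kernel condition gives $b\deg(u,K')+b-1\ge b\deg(v,K')$, so $\deg(u,K')\ge\deg(v,K')$. Thus $K'$ is empty or a kernel of $G'$, and Theorem 3 gives the bound. ∎

## V. RELATED WORK

Community kernels were introduced by Wang et al. [1], following the $(\alpha,\beta)$-clusters of Mishra et al. [8]. The closest earlier work is that of He et al. [2], who observed in experiments that many such communities overlap around common cores. Theorem 1 shows that in sufficiently large networks, sparsity alone forces a large number of them.

Counting has been studied mainly when members and outsiders are separated by a constant fraction of the community size. In that setting, Arora et al. [9] enumerate all communities in time $n^{O(\log n)}$, Balcan et al. [10] give networks with superpolynomially many, and Rubinstein [11] proves conditional hardness of counting. Rubinstein also uses auxiliary vertices to exclude unwanted communities, which is one role of our hubs. These works do not bound the number of communities from below in every network.

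Kernels are equilibria of coordination games in which all vertices share a numerical threshold and ties may be broken either way; see Morris [12] for the related model with proportional thresholds. Similar equilibria have been counted on random graphs in statistical physics [13]. In a regular graph, each side of an internal partition is a kernel. The existence of such partitions was studied by Ban and Linial [14], and was recently proved for all large 5-regular and 8-regular graphs by Lin and Zeng [15]. That problem prescribes the threshold, whereas our lower bound chooses it. Minařík, Moran, and Skotnica [16] ask for the minimum number of friendly partitions of a directed graph, which is a different notion.

We are not aware of an earlier superpolynomial lower bound on the number of kernels under a hypothesis on average degree alone. Nor are we aware of an earlier network of polylogarithmic average degree with polynomially many kernels.

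## VI. CONCLUSION

The least average degree at which a network can have polynomially many community kernels is $(\log n)^{\Theta(1)}$. Every sufficiently sparse large network has superpolynomially many kernels. At average degree $O(\log^{14}n)$, a small clique of influential users can make the kernel of every large size unique, and some users of polynomial degree are necessary for any polynomial count.

Two questions remain open. The exponent of the logarithm lies between $1/2$ and $14$, and we have not determined it. For large constant $d$, we do not know whether $\kappa(n,d)$ is exponential in $n$ or only stretched-exponential.

## APPENDIX

*Proof of Lemma 3:* We show that each of (F1)–(F3) holds with probability $1-o(1)$, and that (F4) holds with probability at least $1/2$.

**(F1).** Each follower meets at most $2L^2$ fixed edges. By (4) and the Chernoff bound, it meets more than $\Delta/2$ random edges with probability $e^{-\Omega(\Delta)}$. A union bound over followers gives (F1).

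**(F2).** Suppose that $z-y\le L^2$. If 3 does not divide $z-y$, then $yz$ is a fixed edge. Otherwise, fixed edges join $y+1$ to both $y$ and $z$.

If $L^2<z-y<w$, there are at least $L^2$ intermediate followers. Independently, each is joined to both ends by random edges with probability at least $a^2$. The total failure probability is at most $n^2e^{-a^2L^2}=o(1)$.

**(F3).** Both values of $\tau$ satisfy $4L^2\le\tau\le\Delta$ and $\tau^2\ge72L\Delta$. Fix $\tau$ and a set $S$ with $\nu\ge1$ ascents, and let
$$j=\lfloor360\,\nu L\Delta/\tau^2\rfloor+1 .$$

Let $g'_S$ be the score computed from the random edges alone. Then $\mathbb E\,g'_S=\bar g_S$ and $|g_S-g'_S|\le2L^2\le\tau/2$. If $j$ followers are $\tau$-atypical, there are a set $Y$ of size $j$ and signs $\epsilon_v\in\{-1,1\}$ such that
$$\sum_{v\in Y}\epsilon_v\big(g'_S(v)-\bar g_S(v)\big)\ge j\tau/2.\tag{7}$$

Fix $Y$ and the signs. The left side of (7) is a sum of independent centered variables, one for each pair meeting $Y$. Each is a centered edge indicator multiplied by a coefficient of absolute value at most 2. By (4), the total variance is at most $4j\Delta$. Bernstein's inequality bounds the probability of (7) by
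$$\exp\left(-\frac{j^2\tau^2/4}{8j\Delta+2j\tau/3}\right)\le\exp\left(-\frac{j\tau^2}{36\Delta}\right)\le e^{-jL-5\nu L}.$$
The last step holds because $j\tau^2/(72\Delta)$ is at least $jL$ and at least $5\nu L$.

There are at most $(2n)^j\le e^{jL}$ choices of $Y$ and signs. Membership in $S$ changes at most $2\nu+1$ times along $U$, so there are at most $2n^{2\nu+1}\le e^{4\nu L}$ choices of $S$. The total failure probability is at most $2\sum_{\nu\ge1}e^{-\nu L}=o(1)$.

**(F4).** Let $X$ be a dense set of size $j$. It induces a connected graph with at most $j^2/20$ nonadjacent pairs. At least $j^2/6-j/2$ of its pairs are congruent modulo 3, and none of these is a fixed edge. Therefore $X$ contains at least $j^2/10-2j$ random edges outside any given spanning tree.

Edges of $F$ are independent, and all expected degrees are at most $\Delta$. Adding one leaf at a time shows that the expected number of $j$-vertex trees in $F$ is at most $n(j-1)!\,\Delta^{j-1}\le n(j\Delta)^j$.

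Condition on the presence of one such tree. Since $p\le2^{-10}$, the probability that its vertex set contains the required further random edges is at most
$$2^{j^2/2}\,2^{-10(j^2/10-2j)}=2^{20j-j^2/2}.$$
For $j\le20$, this bound exceeds 1 and holds trivially.

The expected number of dense sets is therefore at most
$$n\sum_{j\ge1}(2^{20}j\Delta)^j\,2^{-j^2/2}=n\exp(O(\log^2\Delta)).$$
Since $\log\Delta=14\log L$, Markov's inequality gives (F4) with probability at least $1/2$. ∎
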